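# The Growth Function Determines the Worst-Case PUAC Error up to a Sharp Double-Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much the classical growth-function bound can overstate the error of probably uniformly approximately correct (PUAC) learning. Consider a concept class with at least three members, finite VC-dimension $d$, and growth function $\Pi$. After $m\ge d$ samples, every consistent algorithm has PUAC error $O(m^{-1}\ln\Pi(m))$ at constant confidence. We prove a converse for every such class. Under a suitable distribution, depending on the class and on $m$, every algorithm errs by this much with probability at least $1/4$, up to a factor of order $1+\ln\min\{d,\ln(em/d)\}$. A construction shows that this factor has the best possible order for all $d$ and $m$. The factor disappears in the limit of many samples. Under every fixed distribution, the upper limit of the PUAC error divided by $(\ln m)/m$ is almost surely at most twice the VC-density of the class. Under some fixed distribution it is at least an absolute constant times the VC-density.**

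***Index Terms*—Growth function, lower bounds, PUAC learning, shrinking width, VC-density.**

## I. Introduction

The oldest estimates in learning theory count the labelings that a concept class can give to a sample. If $\Pi(m)$ is the largest such count on $m$ points, then every consistent algorithm has error $O(m^{-1}\ln\Pi(m))$ at constant confidence [5], [18]. For PAC learning this estimate can be far from the truth. The optimal error is of order $d/m$, where $d$ is the VC-dimension [8], [10], whereas $\ln\Pi(m)$ can be of order $d\ln(m/d)$. The estimate can be loose even for the worst consistent algorithm. For half-lines, all such algorithms have PAC error $O(1/m)$, although $\Pi(m)=m+1$.

Vidyasagar and Kulkarni [19] pointed out that the classical arguments prove more than PAC learnability: with high probability, one sample is good for all targets at once. They called this PUAC learnability. For concept classes it is the simultaneous learnability of Buescher and Kumar [6]. It is equivalent to the shrinking width property [9], [19, Theorem 4], which asks that any two concepts agreeing on the sample be close. We ask whether the counting estimate is still wasteful when it is measured against this stronger conclusion.

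We show that for a worst-case distribution very little is wasted, and we determine how much. Let the class have at least three members and finite VC-dimension $d\le m$. Put

$$g:=\ln\Pi(m),\qquad \sigma:=\frac{d\ln(em/d)}{g},\qquad \Lambda:=1+\ln\min\{d,\sigma\}. \tag{1}$$

The ratio $\sigma$ measures the slack in Sauer's lemma, and it lies between $1$ and $\log_2(em/d)$. We prove that, under some distribution, every algorithm has PUAC error at least a constant times $g/(\Lambda m)$ with probability at least $1/4$. We then construct classes for which this lower bound has the correct order. Finally, we show that along a single infinite sample from a suitable fixed distribution, the upper limit of the error divided by $(\ln m)/m$ equals the VC-density up to absolute constants.

Most earlier lower bounds containing a logarithm concern particular classes. Examples are the constructions in [3] and [15], and the results on maximal spacings in [7] and [14]. For arbitrary classes there is the bound of order $d/m$ from [8], and Hanneke [11] gives lower bounds for the worst consistent algorithm in terms of the star number. The closest general result known to us is that of Hanneke and Shaeiri [12]. They prove that a class with $e^g$ members and VC-dimension $d$ contains a star or a threshold pattern on $e^{\Omega(g/d)}$ points. A coupon-collector argument converts such a pattern into a PUAC lower bound of order $g/(dm)$. Together these results give order $(d+g/d)/m$, which can fall short of the upper bound by a factor of order $\min\{d,\ln(em/d)\}$. Our theorem replaces that factor by its logarithm, and our construction shows that no further reduction is possible.

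Section II fixes the notation and recalls the standard estimates. Section III proves the lower bound, and Section IV constructs the classes that attain it. Section V treats a single fixed distribution. Section VI concludes with an open question.

## II. Problem Formulation and Known Results

### A. The Width of a Concept Class

Let $\mathcal C$ be a collection of measurable subsets of $X$, and assume that singletons are measurable. Write

$$\mathcal D:=\{A\Delta B: A,B\in\mathcal C\}.$$

For a finite set $U\subseteq X$, let $\mathcal C|_U:=\{A\cap U:A\in\mathcal C\}$ be the set of *traces* on $U$. For real $n\ge0$, the *growth function* $\Pi(n)$ is the largest cardinality of $\mathcal C|_U$ with $|U|\le n$. If $\mathcal C$ has VC-dimension $d\ge1$, then Sauer's lemma [5], [16] gives

$$\Pi(n)\le(en/d)^d,\qquad n\ge d. \tag{2}$$

Throughout, $\log$ has base two and $\ln^+t:=\max\{\ln t,0\}$.

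*Definition 1:* Let $x_1,x_2,\ldots$ be i.i.d. with law $P$. The *width* after $m$ samples is

$$\phi_m:=\sup\{P(D):D\in\mathcal D,\ D\cap\{x_1,\ldots,x_m\}=\emptyset\}.$$

We write $w_P(m,\epsilon):=P^m\{\phi_m>\epsilon\}$.

Suppose an algorithm returns $H_m(A)$ when the target is $A$. Its *PUAC error* on the sample is $\sup_{A\in\mathcal C}P(A\Delta H_m(A))$. For a consistent algorithm with values in $\mathcal C$, this is at most $\phi_m$. For any algorithm it is at least $\phi_m/2$, because two targets that agree on the sample receive the same hypothesis. The latter statement holds even if the algorithm knows $P$ and may return sets outside $\mathcal C$. Both observations are from the proof of [19, Theorem 4], and they allow us to work with the width alone.

*Definition 2:* The *worst-case width* $\epsilon_m^*=\epsilon_m^*(\mathcal C)$ is the supremum of those $\epsilon\ge0$ for which some finitely supported $P$ satisfies $P^m\{\phi_m\ge\epsilon\}\ge1/4$.

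Our lower bounds use only countably supported distributions and raise no questions of measurability. In upper bounds for a general $P$, we make the customary assumption that $\phi_m$ and the double-sample event in Lemma 1 are measurable. This holds, for example, if $\mathcal C$ is countable.

### B. Two Standard Estimates

The first estimate is the double-sampling argument of [5] and [18], with samples of unequal size as in [15]. We keep track of the sizes of the traces for use in Section IV.

*Lemma 1:* For every $P$, every $\epsilon>0$, and all integers $m,K\ge1$,

$$w_P(m,\epsilon)\le2\max_{|U|\le(K+1)m}\ \sum_{D\in\mathcal D|_U}\Big(\frac K{K+1}\Big)^{\max\{|D|,\lfloor\epsilon Km\rfloor\}}.$$

*Proof:* Draw $Km$ further points. A set of probability greater than $\epsilon$ contains at least $\lfloor\epsilon Km\rfloor$ of them with probability at least $1/2$, since a binomial variable reaches the integer part of its mean with at least that probability. Hence $w_P(m,\epsilon)$ is at most twice the probability that some member of $\mathcal D$ avoids the first $m$ points and contains at least $\lfloor\epsilon Km\rfloor$ of the others.

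Fix all $(K+1)m$ points, let $U$ be the set they form, and permute them at random. A trace $D\in\mathcal D|_U$ occupies some number $k\ge|D|$ of positions. It avoids the first $m$ positions with probability at most $(K/(K+1))^k$. Now sum over the traces with $k\ge\lfloor\epsilon Km\rfloor$. ■

With $K=1$ there are at most $\Pi(2m)^2\le\Pi(m)^4$ traces, so $w_P(m,\epsilon)\le4\,\Pi(m)^4\,2^{-\epsilon m}$. If $|\mathcal C|\ge2$, it follows that

$$\epsilon_m^*\le\frac{4\log\Pi(m)+5}{m}\le\frac{13\ln\Pi(m)}m. \tag{3}$$

The second estimate uses a distribution of the type introduced in [8].

*Lemma 2:* If $|\mathcal C|\ge3$ and $\mathcal C$ has VC-dimension $d\le m$, then $\epsilon_m^*\ge d/(16m)$.

*Proof:* Let $r=\max\{1,d-1\}$. There are distinct points $z_0,\ldots,z_r$ such that every subset of $\{z_1,\ldots,z_r\}$ is a trace of $\mathcal D$ on $\{z_0,\ldots,z_r\}$. For $d\ge2$, take a shattered set. For $d=1$, take two distinct concepts that are not complementary, and let them agree at $z_0$ and differ at $z_1$.

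Give mass $1/(4m)$ to each of $z_1,\ldots,z_r$, and the remaining mass to $z_0$. By Markov's inequality, with probability at least $1/2$ the sample contains at most half of $z_1,\ldots,z_r$. In that case $\phi_m\ge r/(8m)\ge d/(16m)$. ■

Some restriction such as $|\mathcal C|\ge3$ is needed, since a class consisting of a set and its complement has width zero after one sample.

## III. A Lower Bound for Every Concept Class

In this section we show that small width forces slow growth. Small width will imply that every finite set $Y$ has a small subset $T$ such that the differences avoiding $T$ lie in a few small subsets of $Y$. Counting traces on $Y$ then reduces to counting traces on much smaller sets, and the reduction can be repeated.

### A. Tuples Hidden from a Set of Points

*Definition 3:* Let $Y\subseteq X$ be finite and nonempty, and let $T\subseteq Y$. A tuple in $Y^\tau$ is *hidden from $T$* if some $D\in\mathcal D$ contains all its entries and is disjoint from $T$. The fraction of $Y^\tau$ that is hidden from $T$ is denoted by $p_\tau(T)$.

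We need to find a large part of a hidden tuple inside a random sample. The next lemma is a relative of the spread lemma of [1]. Its proof uses rejection sampling with a cost controlled by relative entropy, as in [13].

*Lemma 3:* Let $R\ge100$ and $\tau\ge1$ be integers, and let $E\subseteq Y^\tau$ satisfy $|E|\ge R^{-\tau}|Y|^\tau$. Draw $\tau$ independent batches, each consisting of $B=R^6$ independent uniform points of $Y$. With probability at least $1/3$, some tuple in $E$ has its $j$th entry in the $j$th batch for at least $\tau/4$ values of $j$.

*Proof:* Let $\mu$ be uniform on $Y$, and let $(\xi_1,\ldots,\xi_\tau)$ be uniform on $E$. Let $q_j$ be the density with respect to $\mu$ of the conditional law of $\xi_j$ given $\xi_1,\ldots,\xi_{j-1}$. Then

$$\prod_{j=1}^\tau q_j(\xi_j)=|Y|^\tau/|E|\le R^\tau.$$

Since $q\ln(1/q)\le1/e$, the negative part of $\ln q_j(\xi_j)$ has expectation at most $1/e$. Hence $\sum_j\mathbb E\ln^+q_j(\xi_j)\le\tau(\ln R+1/e)$, and Markov's inequality gives

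$$\sum_{j=1}^\tau\Pr\{q_j(\xi_j)>B\}\le\frac{\tau(\ln R+1/e)}{6\ln R}\le\frac\tau5. \tag{4}$$

We now generate the $\xi_j$ in order, using the batches. Given the past, mark each point $y$ of the $j$th batch independently, with probability $q_j(y)/B$ if $q_j(y)\le B$ and with probability zero otherwise. Put

$$\theta_j:=\sum_{y:\,q_j(y)\le B}\mu(y)q_j(y).$$

Some point is marked with probability $\omega_j=1-(1-\theta_j/B)^B$, and $(1-1/e)\theta_j\le\omega_j\le\theta_j$.

If $\theta_j>0$, the probability that a first marked point exists and equals $y$ is at most $(\omega_j/\theta_j)\mu(y)q_j(y)\le\mu(y)q_j(y)$. We may therefore let $\xi_j$ be the first marked point if there is one, and otherwise draw it from the remaining part of the law $\mu q_j$, normalized. This gives $\xi_j$ the required conditional law, so the resulting tuple is uniform on $E$.

By (4), the expected number of batches with a marked point is at least $(1-1/e)(4\tau/5)\ge\tau/2$. This number never exceeds $\tau$, so it is at least $\tau/4$ with probability at least $1/3$. ■

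*Lemma 4:* Let $R\ge100$ and $\tau\ge1$ be integers such that

$$\tau R^8\le m\qquad\text{and}\qquad\tau\ln R>8m\epsilon_m^*.$$

Then every finite nonempty $Y\subseteq X$ has a subset $T$ with $|T|\le\tau R^8$ and $p_\tau(T)<R^{-\tau}$.

*Proof:* Suppose that $p_\tau(T)\ge R^{-\tau}$ for every $T\subseteq Y$ with $|T|\le\tau R^8$. Put $N=2\tau R^7$ and $L=(\ln R)/2$, so that $NL\le m$. Define a probability $\pi$ on $\{0,\ldots,N\}$ by setting $\pi(i)=L/m$ for $i\ge1$ and giving the rest of the mass to $0$. Choose $z_0,\ldots,z_N$ independently and uniformly from $Y$, and let

$$P_z:=\sum_{i=0}^N\pi(i)\,\delta_{z_i}.$$

A sample from $P_z$ is obtained by drawing $m$ indices from $\pi$, independently of $z$.

Let $V$ be the number of indices in $\{1,\ldots,N\}$ that are not drawn. Since $L/m\le1/2$,

$$\mathbb EV=N(1-L/m)^m\ge Ne^{-2L}=2\tau R^6.$$

The events that two given indices are missed are negatively correlated, because $1-2L/m\le(1-L/m)^2$. Thus $\operatorname{Var}V\le\mathbb EV$. By Chebyshev's inequality, $V\ge\tau R^6$ with probability at least $3/4$.

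Condition on an index sample with this property, and on the points $z_i$ whose indices were drawn. These points form a set $T$ with $|T|\le N+1\le\tau R^8$. The points with missed indices are still independent and uniform on $Y$. Arrange $\tau R^6$ of them, with nonzero indices, into $\tau$ batches, and apply Lemma 3 to the tuples hidden from $T$. With conditional probability at least $1/3$, some $D\in\mathcal D$ avoids $T$ and contains $z_i$ for at least $\tau/4$ indices $i\ge1$. In that case

$$\phi_m\ge P_z(D)\ge\frac{\tau L}{4m}=\frac{\tau\ln R}{8m}.$$

This inequality therefore holds with overall probability at least $1/4$. It does so for at least one fixed $z$, which contradicts $\tau\ln R>8m\epsilon_m^*$. ■

### B. A Recursion for the Growth Function

The next argument is an elementary instance of the container idea [4], [17]: a few elements of a set determine a small superset of it.

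*Lemma 5:* Let $|Y|=n$, and suppose $T\subseteq Y$ satisfies $p_\tau(T)<R^{-\tau}$. Then

$$\big|\mathcal C|_Y\big|\le\binom{n+\tau-1}{\tau-1}\,\Pi\big(|T|+n/R\big).$$

*Proof:* For a tuple $\mathbf r$ of $j\le\tau$ points of $Y$, let $p(\mathbf r)$ be the probability that appending $\tau-j$ independent uniform points gives a tuple hidden from $T$. For $j<\tau$, define

$$Z(\mathbf r):=\{y\in Y:\ p(\mathbf r,y)>R\,p(\mathbf r)\}.$$

The average of $p(\mathbf r,y)$ over $y$ is $p(\mathbf r)$, so $|Z(\mathbf r)|\le n/R$. The set $Z(\mathbf r)$ depends only on the multiset of entries of $\mathbf r$. Hence there are at most $\binom{n+\tau-1}{\tau-1}$ such sets, which we call containers.

If $D\in\mathcal D$ avoids $T$, then $D\cap Y$ lies in a container. Otherwise we could choose successively

$$y_j\in(D\cap Y)\setminus Z(y_1,\ldots,y_{j-1}),\qquad j=1,\ldots,\tau,$$

and this would give $1=p(y_1,\ldots,y_\tau)\le R^\tau p_\tau(T)<1$.

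Fix one representative concept for each trace of $\mathcal C$ on $T$. Let $A\in\mathcal C$, and let $A'$ be the representative of $A\cap T$. Then $(A\Delta A')\cap Y$ lies in some container $Z$. The container $Z$ and the trace $A\cap(T\cup Z)$ determine $A'$, and hence determine $A\cap Y$. Counting these pairs proves the lemma. ■

*Lemma 6:* Suppose $|\mathcal C|\ge3$ and $\mathcal C$ has VC-dimension $d\le m$. Put $a:=16m\epsilon_m^*$ and $G(t):=\ln\Pi(ae^t)$. For $50\le t\le\ln(m/a)$,

$$G(t)\le G(0.95\,t)+\begin{cases}22a,&t\le11a,\\0,&t>11a.\end{cases} \tag{5}$$

*Proof:* By Lemma 2, $a\ge d\ge1$. Take

$$R=\lfloor e^{t/10}\rfloor,\qquad\tau=\lfloor a/\ln R\rfloor+1.$$

Then $R\ge100$, $R\ge e^{t/10}/2$, $\ln R\ge t/11$, and $\tau\le2a$. Moreover, $\tau\ln R>a$ and $\tau R^8\le2ae^{0.8t}\le m$, so Lemma 4 applies.

Let $Y$ be a set of $n\le ae^t$ points carrying $\Pi(ae^t)$ traces, and let $T$ be the subset given by Lemma 4. We have

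$$|T|+n/R\le2ae^{0.8t}+2ae^{0.9t}\le ae^{0.95t}.$$

Lemma 5 now gives $G(t)\le G(0.95t)+\ln\binom{n+j}j$, where $j=\tau-1\le11a/t$.

If $j=0$, as is always the case when $t>11a$, the last term vanishes. Otherwise it is at most $j\ln(e(n+j)/j)$. This expression increases with both $j$ and $n$, so it is at most

$$\frac{11a}t\ln\big(e(1+te^t/11)\big)\le22a.$$

This proves (5). ■

### C. The Main Inequality

*Theorem 1:* Suppose $|\mathcal C|\ge3$ and $\mathcal C$ has VC-dimension $d\le m$. With $g$ and $\Lambda$ as in (1),

$$10^{-5}\,\frac g{\Lambda m}<\epsilon_m^*\le13\,\frac gm.$$

In particular, there is a finitely supported distribution under which, with probability at least $1/4$, every algorithm has PUAC error at least $10^{-5}g/(2\Lambda m)$. Furthermore,

$$\Lambda\le1+\ln\min\{d,\log(em/d)\}. \tag{6}$$

*Proof:* The upper bound on $\epsilon_m^*$ is (3). Inequality (6) follows from $g\ge d\ln2$.

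For the lower bound, keep the notation of Lemma 6, and put $t_0=\ln(m/a)$ and $t_*=50a/d$. Then $G(t_0)=g$ and $t_*\ge50$. By (2), for every $t\le t_*$,

$$G(t)\le G(t_*)\le dt_*+d\ln(ea/d)\le51a.$$

Apply (5) successively at the points $0.95^it_0$, $i=0,1,\ldots$, as long as they exceed $t_*$. Only the points not exceeding $u:=\min\{t_0,11a\}$ contribute a term $22a$. There are at most $1+20\ln^+(u/t_*)$ such points. Since $a\ge d$,

$$\frac u{t_*}\le\min\Big\{\frac{d\ln(em/d)}a,\ d\Big\}=\min\{\sigma y,d\},\qquad\text{where }y:=g/a.$$

It follows that

$$y\le73+440\ln^+\min\{\sigma y,d\}.$$

If $y\ge1$, the right side is at most $440\Lambda+440\ln y$. Using $440\ln y\le y/2+2550$, we obtain $y\le880\Lambda+5100\le5980\Lambda$. The bound $y\le5980\Lambda$ is trivial if $y<1$. Hence

$$\epsilon_m^*=\frac g{16ym}\ge\frac g{95680\,\Lambda m},$$

as required. ■

Thus the classical estimate has the right order whenever $d$ is bounded. It also has the right order whenever $\ln\Pi(m)$ is a fixed fraction of the Sauer bound $d\ln(em/d)$, however large $d$ may be.

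Theorem 1 also allows inequalities between growth functions to be transferred to widths. For instance, let $\mathcal U(\mathcal C)$ be obtained by applying a fixed Boolean function to $k$ members of $\mathcal C$, as in [19, Section V]. Its growth function is at most $\Pi^k$, so (3) gives the following.

*Corollary 1:* Under the hypotheses of Theorem 1, $\epsilon_m^*(\mathcal U(\mathcal C))\le13\cdot10^5\,k\Lambda\,\epsilon_m^*(\mathcal C)$.

## IV. Sharpness of the Lower Bound

The factor $\Lambda$ arose because (5) was used repeatedly. In this section we construct classes in which each of many scales makes a full contribution to the growth function, while all the scales together contribute to the width only as much as a bounded number of them.

For a class on a finite set, define

$$Q(\mathcal C):=\max_U\sum_{D\in\mathcal D|_U}2^{-|D|/2}.$$

The maximum of two numbers is at least their average, so Lemma 1 with $K=1$ gives

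$$w_P(m,\epsilon)\le3\,Q(\mathcal C)\,2^{-\epsilon m/2}\qquad\text{for all }P,\ m,\ \epsilon. \tag{7}$$

### A. A Superposition of Random Classes

*Lemma 7:* Let $q\ge4$ be an integer and let $b=4^q$. There is a class $\mathcal C$ on $2^{2b}$ points with $|\mathcal C|=2^{qb}$ and $Q(\mathcal C)\le2^{29b}$. Its VC-dimension is at most $40b$.

*Proof:* Let $|X|=2^{2b}$. Call the $q$ numbers $2^{q+1},2^{q+2},\ldots,2^{2q}$ *levels*. Each level $\ell$ satisfies

$$3\log b+1\le\ell\le b. \tag{8}$$

For each level $\ell$ and each $i\in\{1,\ldots,2^b\}$, form a random set $A_{\ell,i}\subseteq X$ by including each point with probability $2^{-\ell}$. All choices are independent. Let $\mathcal C$ consist of all symmetric differences of $q$ of these sets, one from each level.

A *selection* $v$ specifies, at each level, either no index or two distinct indices. Let $D_v$ be the symmetric difference of all the selected sets. Then $\mathcal D$ consists of the sets $D_v$, and there are at most $2^{2qb}$ selections. Call $v$ *light on $U$* if $|D_v\cap U|\le b^2$.

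We claim that the following three properties hold simultaneously with positive probability.

- **(a)** $D_v\ne\emptyset$ for every nonempty selection $v$.
- **(b)** For every level $\ell$ and every $U$ with $1\le|U|\le2^{\ell/2}$, fewer than $|U|$ indices $i$ satisfy $|A_{\ell,i}\cap U|\ge8b/\ell$.
- **(c)** For every level $\ell$ and every $U$ with $|U|\ge b^32^\ell$, at most $64b2^\ell$ indices of level $\ell$ occur in selections that are light on $U$.

For (a), the points of $X$ belong to $D_v$ independently, each with probability at least $2^{-b}$. Hence (a) fails with probability at most $2^{2qb}\exp(-2^b)$.

For (b), fix $\ell$ and $N=|U|$. The number $8b/\ell$ is an integer, and a given index has the stated property with probability at most $(N2^{-\ell})^{8b/\ell}\le2^{-4b}$. There are at most $2^{2bN}$ choices of $U$ and at most $2^{bN}$ choices of $N$ indices. The probability of failure for this $\ell$ and $N$ is therefore at most $2^{-bN}$.

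For (c), again fix $\ell$ and $N=|U|$, and put $k=32b2^\ell$. If (c) fails for $U$, we can greedily choose selections $v^1,\ldots,v^k$, all light on $U$, each of which contains an index of level $\ell$ that is absent from its predecessors.

Fix any $U$ and any sequence of $k$ selections having such new indices. Reveal the indicators of the events $x\in D_{v^j}$, for $x\in U$, in order of increasing $j$. Each indicator is a sum modulo two in which one summand is a fresh Bernoulli variable with mean $2^{-\ell}$. Given the past, it therefore equals one with probability at least $2^{-\ell}$. Consequently, $\sum_j|D_{v^j}\cap U|$ stochastically dominates a binomial variable with mean

$$\nu:=kN2^{-\ell}=32bN\ge kb^3.$$

If all $k$ selections are light, this sum is at most $kb^2\le\nu/2$. By Chernoff's inequality, that event has probability at most $e^{-\nu/8}$. There are at most $2^{2bN}=2^{\nu/16}$ sets $U$, and at most $2^{2qbk}\le2^{\nu/16}$ sequences. The probability of failure for this $\ell$ and $N$ is thus at most $(2/e)^{\nu/8}\le2^{-bN}$.

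Summing over levels and over $N\ge1$, the total probability of failure is at most $2^{2qb}\exp(-2^b)+4q2^{-b}<1$. Fix sets with all three properties. By (a), $|\mathcal C|=2^{qb}$.

To bound $Q(\mathcal C)$, take a set $U$ of size $N\ge1$, the empty set being trivial. We count the traces $D_v\cap U$ of light selections. Such a trace is the symmetric difference of one contribution from each level, so it suffices to multiply the numbers of possible contributions. There are three kinds of level.

1) *Levels with $\ell\ge2\log(N+1)$.* By (b), the sets of level $\ell$ have at most $N+(N+1)^{8b/\ell-1}\le(N+1)^{8b/\ell}$ traces on $U$. The level thus has at most $(N+1)^{16b/\ell}$ possible contributions. Since the levels are powers of two, the sum of $1/\ell$ over levels of this kind is at most $1/\log(N+1)$. Together they allow at most $2^{16b}$ possibilities.

2) *Levels with $\ell\le\log N-3\log b$.* By (c) and (8), such a level has at most $(64b2^\ell)^2\le2^{4\ell}$ possible contributions to a light selection. The sum of all levels is at most $2b$. Together these levels allow at most $2^{8b}$ possibilities.

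3) *The remaining levels.* If $\ell$ is one of them, then (8) gives $\log N+1<\ell+3\log b+1\le2\ell$. Any other remaining level is less than $2\log(N+1)\le2(\log N+1)<4\ell$. So there are at most two remaining levels, and they allow at most $2^{4b}$ possibilities.

There are therefore at most $2^{28b}$ traces of size at most $b^2$. The other traces contribute at most $2^{2qb}2^{-b^2/2}\le1$ to the sum defining $Q$. Hence $Q(\mathcal C)\le2^{29b}$.

Finally, if $\mathcal C$ shatters $U$, then $\mathcal D|_U$ contains every subset of $U$. Thus $(1+2^{-1/2})^{|U|}\le2^{29b}$, which gives $|U|\le40b$. ■

### B. Classes of Prescribed VC-Dimension

*Theorem 2:* Let $d$ and $m$ be positive integers with

$$M:=\min\{d,\log(m/d)\}\ge2^{14}.$$

There is a class on a finite set, of VC-dimension exactly $d$, such that

$$\ln\Pi(m)\ge\frac{d\ln M}{400}$$

and

$$w_P(n,\epsilon)\le3\cdot2^{2d-\epsilon n/2}\qquad\text{for all }P,\ n\ge1,\ \epsilon>0. \tag{9}$$

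For this class, $\epsilon_n^*\le5d/n$ for every $n$. In the notation of (1),

$$\epsilon_m^*\le4000\,\frac g{\Lambda m}.$$

*Proof:* The product of classes on disjoint sets consists of all unions of one member from each class. Under this operation, cardinalities and values of $Q$ multiply, and VC-dimensions add.

Let $q$ be the largest integer with $40\cdot4^q\le M$. Then $q\ge4$ and $q\ge(\log M)/5$. Put $b=4^q$ and $r=\lfloor d/(40b)\rfloor$, so that $r\ge d/(80b)$. Take the product of $r$ copies of the class in Lemma 7. Its VC-dimension is at most $40rb\le d$. Its domain has $r2^{2b}\le d2^M\le m$ points, and so

$$\log\Pi(m)\ge qbr\ge\frac{d\log M}{400}.$$

Now take a further product with the class of all subsets of a set of at most $d$ new points, so as to make the VC-dimension exactly $d$. This does not decrease $\Pi(m)$. The resulting class has $Q\le2^{29rb}2^d\le2^{2d}$, so (7) gives (9).

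For $\epsilon=5d/n$, the right side of (9) is less than $1/4$. Hence $\epsilon_n^*\le5d/n$, and in particular $\epsilon_m^*\le2000g/(m\ln M)$. By (6), $\Lambda\le1+\ln(M+2)\le2\ln M$, which proves the last assertion. ■

If $M<2^{14}$, then $\Lambda$ is bounded by an absolute constant. Theorems 1 and 2 therefore settle the comparison for all $m\ge d\ge1$. Among classes of VC-dimension $d$ with at least three members, the supremum of $\ln\Pi(m)/(m\epsilon_m^*)$ is within absolute constant factors of

$$1+\ln\min\{d,\ln(em/d)\}.$$

The two theorems also show how large a class can be if it is PUAC learnable at the optimal PAC rate. The answer is $d^{\Theta(d)}$.

*Corollary 2:* Suppose $\mathcal C$ has finite VC-dimension $d\ge1$, and $\epsilon_m^*\le5d/m$ for all $m\ge d$. Then $\mathcal C$ is finite, and

$$\ln|\mathcal C|\le5\cdot10^5\,d(1+\ln d).$$

For every $d\ge2^{14}$, some such class has $\ln|\mathcal C|\ge(d\ln d)/400$.

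*Proof:* We may assume that $|\mathcal C|\ge3$. Theorem 1 then gives the stated upper bound on $\ln\Pi(m)$ for every $m\ge d$. Any finitely many concepts are distinguished by a finite set of points, so the same bound holds for $\ln|\mathcal C|$. For the second assertion, apply Theorem 2 with $m=d2^d$. ■

## V. A Single Fixed Distribution

The distribution in Theorem 1 depends on the sample size. We now return to the setting of [19], where one distribution generates an infinite sample. The relevant parameter is the *VC-density* of Assouad [2],

$$\rho:=\limsup_{m\to\infty}\frac{\ln\Pi(m)}{\ln m}.$$

It is at most $d$, and it can be much smaller. The constants in the next theorem do not depend on $d$.

*Theorem 3:* Let $\mathcal C$ be nonempty, with finite VC-dimension and VC-density $\rho$. For every $P$ satisfying the measurability assumption of Section II-A,

$$\limsup_{m\to\infty}\frac{m\phi_m}{\ln m}\le2\rho\quad\text{almost surely}. \tag{10}$$

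Moreover, there is a countably supported $P$ for which

$$\limsup_{m\to\infty}\frac{m\phi_m}{\ln m}\ge\frac\rho{20000}\quad\text{almost surely}. \tag{11}$$

*Proof:* The upper bound is a standard consequence of double sampling. Let $\beta>2\rho$, and choose an integer $K$ with $\beta K/(K+1)>2\rho$. By Lemma 1,

$$w_P\Big(m,\frac{\beta\ln m}m\Big)\le2\,\Pi((K+1)m)^2\exp\Big(-\frac{\lfloor\beta K\ln m\rfloor}{K+1}\Big).$$

For some $\eta>0$, the right side is at most $m^{-\eta}$ for all large $m$. Apply the Borel–Cantelli lemma along $m=\lceil\kappa^i\rceil$, where $\kappa>1$. Since $\phi_m$ is nonincreasing, the upper limit in (10) is almost surely at most $\kappa\beta$. Letting $\kappa\downarrow1$ and $\beta\downarrow2\rho$ proves (10).

For (11) we may assume that $\rho>0$, so that $\mathcal C$ is infinite. Suppose that $a=16m\epsilon_m^*$ is at most $\alpha\ln m$ for all large $m$. Applying (5) once, with $t=\ln(m/a)$, gives

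$$\ln\Pi(m)\le\ln\Pi\big(a^{0.05}m^{0.95}\big)+22a$$

for all large $m$. Dividing by $\ln m$ and taking upper limits gives $\rho\le0.95\rho+22\alpha$, that is, $\alpha\ge\rho/440$. Therefore

$$\limsup_{m\to\infty}\frac{m\epsilon_m^*}{\ln m}\ge\frac\rho{7040}. \tag{12}$$

It remains to combine the distributions supplied by (12) into one. Let $P_0$ be any point mass, and put $m_0=1$. We define finitely supported distributions $P_j$ and integers $K_j,n_j,m_j$ for $j\ge1$ by induction.

Let $F_j$ be the union of the supports of $P_0,\ldots,P_{j-1}$. Partition $\mathcal C$ according to the trace on $F_j$. There are finitely many parts, and $\Pi$ is at most the sum of their growth functions. Hence some part $\mathcal C_j$ has VC-density $\rho$. Every difference of two members of $\mathcal C_j$ avoids $F_j$.

Choose an even integer $K_j\ge2^{j+5}\max_{i<j}m_i$. By (12) applied to $\mathcal C_j$, there are an integer $n_j\ge K_j^3$ and a finitely supported $P_j$ with the following property. With probability at least $1/4$, a sample of size $n_j$ from $P_j$ avoids some difference $D$ of two members of $\mathcal C_j$ that satisfies

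$$P_j(D)\ge\frac{\rho\ln n_j}{7500\,n_j}.$$

Put $m_j=K_jn_j/2$. This completes the induction. Now define

$$P:=\Big(1-\sum_{j\ge1}\frac1{K_j}\Big)P_0+\sum_{j\ge1}\frac{P_j}{K_j}.$$

To sample from $P$, choose a component at random and take the next unused point of an i.i.d. sequence from that component. Consider the first $m_j$ samples. The number taken from $P_j$ is binomial with mean $n_j/2$. By Chebyshev's inequality, it exceeds $n_j$ with probability at most $2/n_j\le1/16$. The probability that any sample comes from a later component is at most $m_j\sum_{i>j}1/K_i\le1/16$. All samples from earlier components lie in $F_j$.

Hence, with probability at least $1/8$, a set $D$ as above avoids all $m_j$ samples. In that case

$$\phi_{m_j}\ge\frac{P_j(D)}{K_j}\ge\frac{\rho\ln n_j}{15000\,m_j}\ge\frac{\rho\ln m_j}{20000\,m_j},$$

where the last step uses $m_j\le n_j^{4/3}$. Since $m_j\to\infty$, the reverse Fatou lemma shows that the event in (11) has probability at least $1/8$. This event is invariant under finite permutations of the sample. By the Hewitt–Savage zero–one law, its probability is one. ■

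The distribution must be allowed to depend on the class. For example, the singletons of $[0,1]$ have VC-density one, but their width is zero under the uniform distribution. The same phenomenon appears in [19, Example 3].

## VI. Conclusions

For concept classes of finite VC-dimension with at least three members, the worst-case PUAC error at constant confidence lies between constant multiples of $\ln\Pi(m)/(\Lambda m)$ and $\ln\Pi(m)/m$. The factor $\Lambda$ is at most of order $1+\ln\min\{d,\ln(em/d)\}$, and a superposition of random classes shows that this order is attained. Thus the counting argument, which can lose a full logarithm for PAC learning, loses at most a double logarithm for the notion of learning introduced in [19]. Under the least favorable fixed distribution, the upper limit of the PUAC error divided by $(\ln m)/m$ is comparable to the VC-density.

We have not tried to optimize the numerical constants. The one of most interest is the constant in (11). We do not know whether $\rho/20000$ can be replaced by $\rho$, which is the value given by the maximal spacing for half-lines under the uniform distribution [7].
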